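\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cPH}{\mathcal{PH}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Freezing, Exactness, and Collapse of the Permutahedron\\ under Random Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations of seriation are often strengthened by side constraints on the unknown ordering $\pi$. Lim and Wright \cite{LW} test their sorting network relaxation by intersecting the permutahedron with $m$ random constraints $x_j-x_i\ge\pi(j)-\pi(i)$, where $\pi(i)<\pi(j)$. We ask what polytope this produces, and show that it passes through three sharp thresholds. Within $o(n)$ constraints of
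\[
m=\tfrac n2\,(\log n-\log\log n-\log\log\log n+\log 2),
\]
its dimension falls from $n-1$ to $o(n)$. At $m=\frac{3n}4(\log n-\log\log n)$ it becomes the convex hull of the feasible permutations. At $m=n(\log n-\log\log n)$ it shrinks to the point $\pi$, with a limit law given by a Bessel function. Before this, for $m=cn$ with $c\to\infty$, the largest squared distance from $\pi$ to a feasible point is $(2+o(1))n^3e^{-c}/c^3$, for the relaxation and for the permutations alike.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to order $n$ objects from a similarity matrix $A$ has three steps: (1) write the 2-SUM objective $x^TL_Ax$, where $L_A$ is the Laplacian of $A$; (2) minimize it over a convex set containing the permutations; (3) round the minimizer. Fogel et~al.~\cite{Fogel} use the Birkhoff polytope in the second step. Lim and Wright \cite{LW} use the permutahedron, which they encode by the sorting network construction of Goemans \cite{Goemans}. A main advantage of both methods over spectral ordering is that they accept \emph{side constraints}. The experiments in \cite{LW} generate these from the true ordering $\pi$, by drawing random pairs with $\pi(i)<\pi(j)$ and requiring
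\begin{equation}\label{eq:side}
x_i+\pi(j)-\pi(i)\le x_j .
\end{equation}

We ask how much of the answer these constraints supply before the matrix $A$ is consulted. This is a question about a random polytope. How far does it extend from $\pi$? When does it begin to fix the positions of individual objects? When are all its vertices permutations, and when is $\pi$ its only point? We answer all four questions. The last three have different thresholds,
\begin{align*}
m_1&=\tfrac n2\,(\log n-\log\log n-\log\log\log n+\log2),\\
m_2&=\tfrac{3n}4\,(\log n-\log\log n),\qquad m_3=n\,(\log n-\log\log n),
\end{align*}
which separate the phases in Table~\ref{tbl}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline Number of constraints & Dimension & Every vertex a permutation\\
\hline $\omega\le m\le m_1-\epsilon n$ & $n-1$ & no\\
\hline $m_1+\epsilon n\le m\le m_2-\omega n$ & $o(n)$ & no\\
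\hline $m_2+\omega n\le m\le m_3-\omega n$ & between $1$ and $n^{1/2+o(1)}$ & yes\\
\hline $m_3+\omega n\le m$ & $0$ & yes\\
\hline
\end{tabular}
\caption{The four phases of the side-constrained permutahedron. Here $\epsilon>0$ is fixed and $\omega\to\infty$ arbitrarily slowly. Each entry holds with probability tending to one.}
\label{tbl}
\end{table}

Earlier polyhedral results concern deterministic constraints. Lim and Wright \cite[Appendix~C]{LW} prove that the constraint $x_1+1\le x_n$ creates no new vertices, and note that this extends to any single constraint $x_i+k\le x_j$ with $k\in[n-1]$. For several constraints, they point to the convex hull of the feasible permutations as a stronger relaxation that is generally out of reach. For precedence constraints, this hull is known for series-parallel orders \cite{AFS,QW}, but linear optimization over it is $NP$-hard in general \cite{Lawler}. We show that for the random constraints \eqref{eq:side}, the basic relaxation equals the hull beyond $m_2$. The nearest probabilistic result we know is due to Amelunxen et~al.~\cite{ALMT}, who show that permutahedron-based recovery from Gaussian linear equations requires nearly $n$ of them. Their method rests on rotation invariance, which the sparse inequalities \eqref{eq:side} lack.

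The sampled pairs form the random acyclic digraph of Barak and Erd\H os \cite{BE}. Reachability in this digraph was studied by Simon, Crippa, and Collenberg \cite{SCC} and by Pittel and Tungol \cite{PT}. Recently Blanchard et~al.~\cite{BCKR} located the appearance of a path from the first vertex to the last at $m=\frac n2(\log n-\log\log n)+O(n)$. Such a path would pin both of its endpoints. Since $m_1$ is smaller, almost all positions are pinned before this path exists, and also before the constraint graph is connected.

Section~\ref{sec:setup} defines the model, and Section~\ref{sec:results} states the four theorems. Section~\ref{sec:tools} describes the polyhedral and probabilistic lemmas behind them. Complete proofs appear in the appendices.

\section{Permutahedron, Side Constraints, and Random Digraphs}\label{sec:setup}

We follow the notation of \cite{LW} where possible. After relabeling the objects, the true ordering is $\pi_I=(1,2,\dotsc,n)^T$. Logarithms are natural, and ``whp'' means with probability tending to one as $n\to\infty$. A term $o(1)$ in a statement about a random quantity tends to zero in probability.

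\begin{definition}
The \emph{permutahedron} $\cPH^n$ is the convex hull of the permutations of $\pi_I$. Equivalently, it consists of the $x\in\bR^n$ with $\sum_{i\in S}x_i\ge|S|(|S|+1)/2$ for all $S\subseteq[n]$, with equality for $S=[n]$.
\end{definition}

Its faces are obtained by splitting the values $[n]$ into consecutive intervals $I_1,\dotsc,I_r$ and the coordinates into blocks $B_1,\dotsc,B_r$ of the same sizes. The face is the convex hull of the permutations that give each block $B_t$ the values $I_t$, so it is a product of smaller permutahedra \cite{Ziegler}.

\begin{definition}
Let $G$ be a digraph on $[n]$ whose edges $ij$ all have $i<j$. The \emph{side-constrained permutahedron} is
\[
\cF=\{x\in\cPH^n\mid x_i+j-i\le x_j\text{ for all }ij\in G\}.
\]
Coordinate $i$ is \emph{frozen} if $x_i=i$ for every $x\in\cF$. We call $\cF$ \emph{exact} if all its vertices are permutations.
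\end{definition}

The set $\cF$ is the projection of the feasible region of both the sorting network formulation and the Birkhoff formulation. We omit the tiebreaking constraint of \cite{Fogel,LW}, since the side constraints already give the ordering a direction.

We take $G$ to contain each pair $i<j$ independently with probability $p\in(0,1)$. We write $q=1-p$, and $m=p\binom n2$ for the expected number of constraints. Vertex $i$ \emph{reaches} $j$ if there is a directed path, possibly of length zero, from $i$ to $j$. A \emph{sink} has no outgoing edge and a \emph{source} has no incoming edge. Vertex $i$ is a sink with probability $q^{n-i}$, independently for different $i$. The same holds for sources, with probability $q^{i-1}$.

For $x\in\cF$, the displacement $d=x-\pi_I$ lies in the cone
\begin{equation}\label{eq:cone}
\cC=\Big\{d\in\bR^n \;\Big|\; d_i\le d_j\ \ (ij\in G),\quad \sum_{i\le k}d_i\ge0\ \ (k<n),\quad \sum_{i\le n}d_i=0\Big\}.
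\end{equation}
These are all the constraints active at $\pi_I$. Hence $\dim\cF=\dim\cC$, and $i$ is frozen exactly when $d_i=0$ throughout $\cC$. Three simple facts are used repeatedly.
\begin{itemize}
\item \emph{Symmetry.} Reversing all edges, relabeling $i$ as $n+1-i$, and negating $d$ preserves the model. It exchanges sinks with sources.
\item \emph{Swapping.} A permutation that increases only coordinates of sinks, and decreases only coordinates of sources, lies in $\cF$. An example is the transposition of a sink with a later source.
\item \emph{Peeling.} Suppose that each of the first $k$ vertices reaches a vertex $j$ with $d_j\le0$ throughout $\cC$. Then $d_1,\dotsc,d_k$ are nonpositive with nonnegative sum, so these coordinates are frozen.
\end{itemize}

\section{Thresholds for the Side-Constrained Permutahedron}\label{sec:results}

We describe the changes in $\cF$ in the order in which they occur as $m$ grows.

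\subsection{The Distance to the True Ordering}

A large linear number of constraints already confines $\cF$ to a small part of the permutahedron.

\begin{theorem}\label{thm:error}
Let $m=cn$, where $c\to\infty$ and $(m-m_3)/n\to-\infty$. Then
\[
\max_{x\in\cF}\|x-\pi_I\|_2^2=(2+o(1))\,\frac{n^3e^{-c}}{c^3}.
\]
The same formula holds for the maximum over the permutations in $\cF$.
\end{theorem}

The worst feasible permutation thus has Spearman correlation $1-(12+o(1))e^{-c}/c^3$ with the truth, and relaxing does not increase the worst error to first order. The bound applies to the solution of the relaxation for every similarity matrix and every regularizer, even if these are chosen after seeing $G$. Rounding $x$ by sorting gives a permutation nearest to $x$, so it at most doubles the distance to $\pi_I$.

\subsection{Freezing}

Although $\cF$ is small, it keeps full dimension for a long time. It then loses nearly all of it abruptly.

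\begin{theorem}\label{thm:freeze}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $m\le m_1-\epsilon n$, then whp $\dim\cF=n-1$. In particular, no coordinate is frozen.
\item[(b)] If $m\ge m_1+\epsilon n$, then $(1-o(1))n$ coordinates are frozen. In particular, $\dim\cF=o(n)$.
\end{enumerate}
\end{theorem}

Here is an informal reason for the triple logarithm. Put $\nu=q^n/p$. Over a wide range of $k$, about $\nu$ of the first $k$ vertices fail to reach the last $k$, and about $\nu$ of the last $k$ are not reached from the first $k$. These counts do not depend on $k$. Both vanish with probability roughly $e^{-2\nu}$, and then the two ends lock together. There are roughly $\log n$ scales $k$ at which this can happen. Freezing therefore sets in when $e^{2\nu}\approx\log n$, which is at $m_1$.

\subsection{Exactness of the Relaxation}

The polytope with one side constraint is exact \cite{LW}. Exactness is lost as more random constraints arrive, and it returns at $m_2$.

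\begin{theorem}\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $(m-m_2)/n\to-\infty$, then whp $\cF$ is not exact.
\item[(b)] If $(m-m_2)/n\to+\infty$, then whp $\cF$ is exact and
\begin{equation}\label{eq:box}
\cF=\{x\in\cPH^n\mid x_i\le i\text{ for every non-sink }i,\ \ x_j\ge j\text{ for every non-source }j\}.
\end{equation}
\end{enumerate}
\end{theorem}

In case (a), which includes the densities $m/n\in\{0.5,1,1.5\}$ used in \cite{LW}, further valid inequalities can strengthen the relaxation. In case (b) they cannot. Moreover, \eqref{eq:box} and Goemans' construction then describe the convex hull of the feasible permutations with $O(n\log n)$ inequalities.

\subsection{Collapse to a Point}

Between $m_1$ and $m_3$, the dimension decreases through the powers of $n$. Let $K_1$ denote the modified Bessel function of the second kind of order one.

\begin{theorem}\label{thm:collapse}
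\leavevmode
\begin{enumerate}
\item[(a)] If $m=\gamma n\log n$ with $\gamma\in(\frac12,1)$ fixed, then $\dim\cF=n^{2-2\gamma+o(1)}$.
\item[(b)] If $m=m_3+tn$ with $t\in\bR$ fixed, then
\[
\Pr\big[\cF=\{\pi_I\}\big]\longrightarrow e^{-t}K_1(e^{-t}).
\]
Outside an event of probability $o(1)$, the following are equivalent: $\cF=\{\pi_I\}$; the only feasible permutation is $\pi_I$; no sink precedes a source.
\end{enumerate}
\end{theorem}

The limit increases from $0$ to $1$ with $t$. If the constraints \eqref{eq:side} were equations, connectivity of $G$ would determine $\pi_I$ at about $\frac n2\log n$ constraints. The inequalities need twice as many.

Even noiseless data need not lower this threshold. Let $A_{ij}=a_{|i-j|}$ with all $a_r>0$, and put $g=L_A\pi_I$. Then $g_{i+1}-g_i=ia_i+(n-i)a_{n-i}>0$, and summation by parts gives $g^Td<0$ for every nonzero $d\in\cC$. So $\pi_I$ minimizes the unregularized objective $x^TL_Ax$ over $\cF$ if and only if $\cF=\{\pi_I\}$.

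\section{Key Proof Ingredients}\label{sec:tools}

The proofs use three deterministic lemmas and two probabilistic ones, all proved in Appendix~\ref{app:tools}.

\paragraph{Certifying Full Dimension.}
Let $k,l\ge1$ and $k+l\le n$. Call the pair $(k,l)$ \emph{closed} if each of the first $k$ vertices reaches one of the last $l$, and each of the last $l$ is reached from one of the first $k$.

\begin{lemma}\label{lem:closed}
If $G$ has no closed pair, then $\dim\cF=n-1$.
\end{lemma}

\paragraph{Recognizing Exactness.}
Bounds that pass through a common permutation never create new vertices. In contrast, two side constraints can force two objects into the same position.

\begin{lemma}\label{lem:box}
For any $X,Y\subseteq[n]$, every vertex of $\{x\in\cPH^n\mid x_i\le i\ (i\in X),\ x_j\ge j\ (j\in Y)\}$ is a permutation.
\end{lemma}

\begin{lemma}\label{lem:obstruction}
Let $u'<v<w<u<z<z'$ satisfy $z'-u=w-v$. Suppose that $w$ is a sink and is the only out-neighbor of $v$, that $z$ and $z'$ are sources, and that $u'u\in G$. Then $\cF$ is not exact.
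\end{lemma}

\paragraph{Counting Reachable Vertices.}
A path goes \emph{through} a set $M$ if all its interior vertices lie in $M$; a single edge qualifies. Let $M$ have $N$ vertices, all smaller than those of a set $B$ of size $l\ge1$. Let $Z$ be $l$ plus the number of vertices of $M$ with a path to $B$ through $M$. Given $s$ vertices smaller than all of $M\cup B$, the probability that none has a path to $B$ through $M$ is
\[
\phi_s(N,l):=\E\,q^{sZ}.
\]
The variable $Z$ is generated by the birth chain familiar from \cite{SCC,PT}. We control it with explicit martingales.

\begin{lemma}\label{lem:reach}
The variable $W=q^{-Z}-1$ satisfies
\begin{equation}\label{eq:W}
\E W=q^{-N-l}(1-q^l),\qquad \Var W\le\frac{(\E W)^2}{l},\qquad \phi_1(N,l)\ge\frac1{1+\E W}.
\end{equation}
For $1\le s<l$,
\begin{equation}\label{eq:phi}
\phi_s(N,l)\le\prod_{r=1}^s\frac{q^{N+l}}{1-q^{l-r}}\le\left(\frac{q^N}{p\,(l-s)}\right)^{s}.
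\end{equation}
\end{lemma}

\paragraph{Controlling Correlations.}
Harris' inequality \cite{Harris} states that two decreasing functions of the edge set of $G$ have nonnegative covariance. We use the following consequence, which is a form of Newman's covariance inequality \cite{Newman}.

\begin{lemma}\label{lem:cov}
For a finite family $\mathcal A$ of indicators $I_a$ of decreasing events, let $J_{\mathcal A}=\prod_{a\in\mathcal A}(1-I_a)$. Any two such families satisfy $\Cov(J_{\mathcal A},J_{\mathcal B})\le\sum_{a\in\mathcal A,\,b\in\mathcal B}\Cov(I_a,I_b)$. Also,
\[
0\le\E J_{\mathcal A}-\prod_{a\in\mathcal A}(1-\E I_a)\le\sum_{\{a,b\}\subseteq\mathcal A,\ a\ne b}\Cov(I_a,I_b).
\]
\end{lemma}

\section{Conclusions and Future Work}

Random side constraints first confine the permutahedron near the true ordering. They then freeze it, make it exact, and reduce it to a point, at about $\frac12$, $\frac34$, and $1$ times $n\log n$ constraints. In worst-case error and in the final threshold, the relaxation asymptotically matches the set of feasible permutations.

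Several questions remain. Theorem~\ref{thm:freeze}(a) concerns the polytope, and the feasible permutations may freeze earlier. We have not found the law of the frozen fraction inside the window around $m_1$. Theorem~\ref{thm:error} is asymptotic in $c$ and gives no numerical prediction for $c\le1.5$. Finally, our proofs use the fact that the constraints \eqref{eq:side} are tight at the true ordering, so constraints with slack call for a different analysis.

\appendix

\section{Proofs for Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:closed}}
\begin{proof}
Suppose $\dim\cC<n-1$. Then no $d$ with $\sum_id_i=0$ satisfies all inequalities of \eqref{eq:cone} strictly. By Gordan's theorem of the alternative, there are multipliers $f_{ij}\ge0$ for $ij\in G$ and $\lambda_k\ge0$ for $k<n$, not all zero, such that $g_i+\sum_{k\ge i}\lambda_k$ does not depend on $i$. Here $g_i$ is the inflow minus the outflow of $f$ at $i$. Thus $g_{i+1}-g_i=\lambda_i\ge0$ and $\sum_ig_i=0$.

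If $g=0$, then $\lambda=0$, and $f$ is a circulation in an acyclic digraph, so $f=0$ too. Hence $g\ne0$. It follows that $g$ is negative exactly on the first $k$ vertices and positive exactly on the last $l$, for some $k,l\ge1$. Decomposing $f$ into paths shows that $(k,l)$ is closed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:box}}
\begin{proof}
Let $x$ be a vertex. Consider a block $B_t$ of the face of $\cPH^n$ that contains $x$ in its relative interior. If distinct $i,j\in B_t$ had $x_i\ne i$ and $x_j\ne j$, then both points $x\pm\delta(e_i-e_j)$ would be feasible for small $\delta>0$. So $x_i=i$ for all but at most one $i\in B_t$. These values are distinct integers in the interval $I_t$. Since $\sum_{i\in B_t}x_i$ is the sum of $I_t$, any remaining coordinate equals the remaining element of $I_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obstruction}}
\begin{proof}
Put $\Delta=u-v=z'-w$ and $x=\pi_I+\Delta(e_v+e_w-e_z-e_{z'})$. The hypotheses imply that $x$ satisfies every side constraint, with equality on $vw$ and $u'u$. Since $v<u<z$, the point $x$ is a convex combination of the permutations $(w\ z')$ and $(w\ z')(v\ z)$. Hence $x\in\cF$. Also, $x$ lies in the face of $\cPH^n$ on which every value outside $[v,z]$ is assigned as in $(w\ z')$.

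If $\cF$ were exact, the smallest face of $\cF$ containing $x$ would contain a permutation $\sigma$. It would have $\sigma_w=z'$ and $\sigma_{u'}=u'$. Equality on $vw$ gives $\sigma_v=u$, while equality on $u'u$ gives $\sigma_u=u$. This is impossible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reach}}
\begin{proof}
Expose the vertices of $M$ in decreasing order. Then $Z=Z_N$ for the chain with $Z_0=l$ that moves from $z$ to $z+1$ with probability $1-q^z$ and otherwise stays at $z$. For $W_t=q^{-Z_t}-1$, direct calculation gives
\[
\E[W_{t+1}\mid Z_t]=W_t/q,\qquad\Var[W_{t+1}\mid Z_t]=(p/q)^2W_t .
\]
So $q^tW_t$ is a martingale with mean $W_0$, and $\Var(q^NW_N)=p^2W_0\sum_{t<N}q^t\le pW_0$. Since $W_0\ge pl$, the first two parts of \eqref{eq:W} follow. The third is Jensen's inequality.

For $z>s$, put $h(z)=q^{sz}/\prod_{r=1}^s(1-q^{z-r})$. Then $(1-q^z)h(z+1)=(q^s-q^z)h(z)$, which gives $\E[h(Z_{t+1})\mid Z_t]=q^sh(Z_t)$. Therefore $\E q^{sZ}\le\E h(Z)=q^{sN}h(l)$, the first bound in \eqref{eq:phi}. The second follows from $q^l/(1-q^{l-r})\le1/(q^{-(l-r)}-1)\le1/(p(l-r))$.
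\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
Let $X$ and $Y$ be the sums of the indicators in the two families, and put $f=\min(X,1)$ and $g=\min(Y,1)$. The functions $f$, $Y$, $X-f$, and $Y-g$ are decreasing, so
\[
\Cov(X,Y)-\Cov(f,g)=\Cov(X-f,Y)+\Cov(f,Y-g)\ge0 .
\]
As $\Cov(J_{\mathcal A},J_{\mathcal B})=\Cov(f,g)\ge0$, this proves the first claim. The second follows by adding one indicator at a time.
\end{proof}

\section{Proof of Theorem~\ref{thm:freeze}}

\subsection{Preliminaries}

Adding edges only shrinks $\cF$, so we may take $m=m_1-\epsilon n$ in part (a) and $m=m_1+\epsilon n$ in part (b). Then $np\sim\log n$ and
\[
\nu:=q^n/p=(\beta/2+o(1))\log\log n,\qquad e^{-2\nu}=(\log n)^{-\beta+o(1)},
\]
where $\beta=e^{2\epsilon}>1$ in (a) and $\beta=e^{-2\epsilon}<1$ in (b). In Lemma~\ref{lem:reach} we always have $\E W\le l/\nu$.

Split $[n]$ into consecutive intervals $S,M,T$ with $|S|,|T|\le n/\log^3n$, and put $N=|M|$. Then $q^N/p=(1+O(\log^{-2}n))\nu$. For $v\in S$ and $B\subseteq T$, let $I(v,B)$ indicate that no path goes from $v$ to $B$ through $M$. For $v\in T$ and $B\subseteq S$, let it indicate that no path goes from $B$ to $v$ through $M$.

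\begin{lemma}\label{lem:pair}
Uniformly over $v\ne v'$ and $|B|,|B'|\ge(\log^2n)/32$,
\[
\E I(v,B)=\Big(1+O\Big(\frac{\nu}{\log^2n}\Big)\Big)\frac\nu{|B|},\qquad
\Cov\big(I(v,B),I(v',B')\big)=O\Big(\frac{\nu^3}{|B||B'|\log^2n}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reach}, the mean lies between $1/(1+|B|/\nu)$ and $q^N/(p(|B|-1))$. This gives the first estimate.

For the second, we may assume by symmetry that $v\in S$. Condition on the set $U$ of vertices of $M$ reached from $v$ through $M$, and on $I(v,B)$. This reveals only pairs whose tail is in $U\cup\{v\}$. If $I(v',B')=1$, then no path through $M\setminus U$ joins $v'$ and $B'\setminus\{v\}$. That event involves only pairs with other tails. Its conditional probability is thus at most $\phi_1(N-|U|,|B'|-1)\le q^{N-|U|}/(p(|B'|-2))$, whether $v'$ is in $S$ or in $T$. Moreover,
\[
\E\big[I(v,B)\,q^{-|U|}\big]=\E\,q^{|B|(|U|+1)-|U|}\le\E\,q^{(|B|-1)(|U|+1)}=\phi_1(N,|B|-1).
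\]
Hence $\E[I(v,B)I(v',B')]\le(q^N/p)^2/((|B|-2)(|B'|-2))$. Subtracting the product of the means finishes the proof.
\end{proof}

We also need a cruder bound that covers more scales. Let $R(a,b)$ be the event that each of the first $a$ vertices reaches one of the last $b$.

\begin{lemma}\label{lem:oneside}
If $a\le1/p$ and $b\le2/p$, then $\Pr[R(a,b)]\le1/b+\exp\big(-a/(4+2b/\nu)\big)$.
\end{lemma}

\begin{proof}
Expose the graph on $(a,n]$, and let $Z$ count its vertices that reach one of the last $b$. By \eqref{eq:W} and Chebyshev's inequality, with probability at least $1-1/b$,
\[
q^{-Z-a}\le q^{-a}+2q^{-n}(1-q^b)\le4+2b/\nu .
\]
The event $R(a,b)$ fails if some $i\le a$ has no edge to these $Z$ vertices and none to $(i,a]$. These $a$ events are conditionally independent, and each has probability at least $q^{Z+a}$.
\end{proof}

\subsection{Full Dimension below the Threshold}

By Lemma~\ref{lem:closed} and symmetry, it suffices to show that whp no pair $(k,l)$ with $l\le k$ is closed.

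Among the first $\lfloor1/p\rfloor$ vertices, the expected number of isolated ones is $(1+o(1))\nu$, and the covariances of their indicators sum to $O(p\nu^2)$. By Lemma~\ref{lem:cov}, whp one of them is isolated, which excludes $k>1/p$. For $k\le1/p$, let $a$ be the power of two with $a\le k<2a$. There are four cases.

\paragraph{Case 1: $k\le\sqrt\nu$.} Vertex $1$ must reach one of the last $\lfloor\sqrt\nu\rfloor$ vertices. By \eqref{eq:W}, this has probability at most $\E W\le\nu^{-1/2}$.

\paragraph{Case 2: $\sqrt\nu<k<\log^2n$ or $n/\log^3n<k\le1/p$.} The event $R(a,2a)$ must hold. There are $O(\log\log n)=O(\nu)$ values of $a$, all at least $\sqrt\nu/2$. Lemma~\ref{lem:oneside} bounds the total probability by $O(\nu^{-1/2}+\nu e^{-\sqrt\nu/16})=o(1)$.

\paragraph{Case 3: $\log^2n\le k\le n/\log^3n$ and $l\le k/32$.} The event $R(a,a/16)$ must hold. For large $n$ it has probability at most $16/a+e^{-4\nu}$. The sum over the $O(\log n)$ values of $a$ is $o(1)$.

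\paragraph{Case 4: $\log^2n\le k\le n/\log^3n$ and $k/32<l\le k$.} Fix $0<\delta<\beta-1$. Cover these pairs by $O(\log n)$ integer boxes $[k_0,k_1]\times[l_0,l_1]$ with $k_1\le(1+\delta)k_0$, $l_1\le(1+\delta)l_0$, $k_0=\Theta(l_0)$, and all endpoints in $[(\log^2n)/32,\,n/\log^3n]$.

For one box, let $S$ be the first $k_1$ vertices and $T$ the last $l_1$. Consider the indicators $I(i,T)$ for $i\le k_0$ and $I(j,S)$ for $j>n-l_0$. By Lemma~\ref{lem:pair}, the sum of their means is $O(\nu)$ and equals
\[
(1+o(1))\,\nu\Big(\frac{k_0}{l_1}+\frac{l_0}{k_1}\Big)\ge(1+o(1))\frac{2\nu}{1+\delta}.
\]
Their covariances sum to $O(\nu^3/\log^2n)$. By Lemma~\ref{lem:cov}, they all vanish with probability at most
\[
(\log n)^{-\beta/(1+\delta)+o(1)}+O(\nu^3/\log^2n)=o(1/\log n).
\]
The edges inside $S$ and inside $T$ are independent of these indicators. So the probability that some vertex with indicator $1$ meets such an edge is $O(\nu)\cdot pn/\log^3n=o(1/\log n)$.

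Outside these two events, either some $i\le k_0$ does not reach $T$, or some $j>n-l_0$ is not reached from $S$. No pair in the box is then closed. A union bound over the boxes proves part (a). \qed

\subsection{Freezing above the Threshold}

Fix $0<\eta<0.1$. Let $S$ and $T$ be the first and last $\lfloor n^{1-\eta/4}\rfloor$ vertices. Put $k_0=\lceil n^{1-\eta/2}\rceil$ and $s_0=\lceil\log n\rceil$. A \emph{scale} is a number $k=k_0\lceil\log^2n\rceil^r\le|S|$ with $r\ge0$ an integer. There are $\Theta(\log n/\log\log n)$ scales.

For a scale $k$, let $S_k$ and $T_k$ be the first and last $k$ vertices. Let $H_k$ be the bipartite graph joining $i\in S_k$ to $j\in T_k$ when a path goes from $i$ to $j$ through $M$. We write $\Gamma(X)$ for the neighborhood of $X$ in $H_k$.

\begin{lemma}\label{lem:scale}
Whp there is a scale $k$ for which $H_k$ has no isolated vertex.
\end{lemma}

\begin{proof}
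Let $J_k$ indicate that $H_k$ has no isolated vertex. Lemmas~\ref{lem:cov} and~\ref{lem:pair} give $\E J_k\ge e^{-(2+o(1))\nu}=(\log n)^{-\beta+o(1)}$. Since $\beta<1$, we have $\sum_k\E J_k\to\infty$.

For scales $k<k'$, bound $\Cov(J_k,J_{k'})$ by Lemma~\ref{lem:cov}. Pairs of indicators at distinct vertices contribute $O(\nu^3/\log^2n)$ in total. Each of the $2k$ pairs at the same vertex contributes at most the smaller mean, which is $O(\nu/k')$. Thus
\[
\Cov(J_k,J_{k'})=O(\nu^3/\log^2n)=o(\E J_k\,\E J_{k'})
\]
uniformly, and Chebyshev's inequality shows that $\sum_kJ_k>0$ whp.
\end{proof}

\begin{lemma}\label{lem:expand}
Whp the following holds at every scale $k$. If $X$ lies in one side of $H_k$ and $|\Gamma(X)|\le|X|\le k/2$, then $|X|\le s_0$ and the members of $X$ have disjoint neighborhoods.
\end{lemma}

\begin{proof}
It suffices to bound the failure probability by $O(n^{-0.4})$ for one scale and for $X\subseteq S_k$. Call a nonempty set $X$ \emph{thin} if $|\Gamma(X)|\le|X|\le k/2$. Put $l=\lceil k/4\rceil$. For $s\le k/8$, \eqref{eq:phi} gives $\phi_s(N,l)\le(16\nu/k)^s$.

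A thin set of size greater than $k/8$ yields $\lfloor k/8\rfloor$ vertices of $S_k$ and $l$ vertices of $T_k$ with no edge of $H_k$ between them. This has probability at most $4^k(16\nu/k)^{\lfloor k/8\rfloor}=O(1/n)$.

Now let $|X|=s\le k/8$. A uniformly random $l$-subset of $T_k$ avoids any given set of size at most $s$ with probability at least $(1-l/(k-s))^s\ge2^{-s}$. So $\Pr[X\text{ is thin}]\le2^s\phi_s(N,l)$, and the expected number of thin sets of size $s$ is at most
\begin{equation}\label{eq:thin}
\binom ks\Big(\frac{32\nu}k\Big)^s\le\frac{(32\nu)^s}{s!}.
\end{equation}
The sum over $s>s_0$ is $O(1/n)$.

Finally, let $|X|\le s_0$, and let $U$ be the set of vertices of $M$ reached from $X$ through $M$. Given $U$, the number $|\Gamma(X)|$ is binomial with parameters $k$ and $1-q^{|X|+|U|}$. If $|U|\ge n^{0.2}$, its mean is at least $n^{0.1}$, and $X$ is thin with conditional probability $e^{-\Omega(n^{0.1})}$. This is negligible even after summing over the at most $n^{s_0}$ sets $X$.

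Otherwise, condition on values of $U$ and $\Gamma(X)$ with $|U|<n^{0.2}$ and $X$ thin. For each vertex of $U\cup\Gamma(X)$, the edges entering it from $X\cup U$ are independent trials conditioned on at least one success. There is a second success with probability at most $p|X\cup U|$. So with conditional probability at least $1-4pn^{0.4}\ge1-n^{-1/2}$, every such vertex has exactly one entering edge from $X\cup U$. Tracing these edges backward shows that each vertex of $\Gamma(X)$ has just one neighbor in $X$. By \eqref{eq:thin}, the total failure probability in this case is at most $e^{32\nu}n^{-1/2}=O(n^{-0.4})$.
\end{proof}

\begin{lemma}\label{lem:degree}
Whp vertices $1$ and $n$ have degree greater than $s_0$ in $H_{k_0}$, and all but $3\eta n$ vertices of $G$ both reach more than $s_0$ vertices of $T_{k_0}$ and are reached from more than $s_0$ vertices of $S_{k_0}$.
\end{lemma}

\begin{proof}
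Split $T_{k_0}$ into $s_0+1$ nearly equal groups. By \eqref{eq:phi}, vertex $1$ misses some group in $H_{k_0}$ with probability $O(s_0^2\nu/k_0)=o(1)$. A vertex $v\le(1-\eta)n$ fails to reach some group with probability $O(s_0^2q^{\eta n-k_0}/(pk_0))=n^{-\eta/2+o(1)}$. Symmetry and Markov's inequality complete the proof.
\end{proof}

Assume the conclusions of the three lemmas, and take $k$ from Lemma~\ref{lem:scale}. For every $X$ in one side of $H_k$ with $|X|\le k/2$, we then have
\begin{equation}\label{eq:hall}
|\Gamma(X)|\ge|X|,\quad\text{with equality only if }|X|\le s_0 .
\end{equation}
Let $d\in\cC$. For $\theta\in\bR$, put $X_\theta=\{i\in S_k\mid d_i>\theta\}$ and $Y_\theta=\{j\in T_k\mid d_j>\theta\}$. Since $d$ is nondecreasing along paths,
\[
\Gamma(X_\theta)\subseteq Y_\theta,\qquad\Gamma(T_k\setminus Y_\theta)\subseteq S_k\setminus X_\theta .
\]
If $|X_\theta|\le k/2$, apply \eqref{eq:hall} to $X_\theta$. If $|X_\theta|>k/2$, apply it first to a subset of size $\lfloor k/2\rfloor$, which shows $|Y_\theta|>k/2$, and then to $T_k\setminus Y_\theta$. In both cases $|X_\theta|\le|Y_\theta|$, and equality forces the common size to be at most $s_0$ or at least $k-s_0$. On the other hand, \eqref{eq:cone} gives
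\[
\int_{\bR}\big(|Y_\theta|-|X_\theta|\big)\,d\theta=\sum_{j\in T_k}d_j-\sum_{i\in S_k}d_i\le0 .
\]
The integrand is a nonnegative right-continuous step function, so equality holds for every $\theta$.

Since $d_n\le0$, the more than $s_0$ neighbors of $n$ lie outside $X_0$. Hence $|Y_0|=|X_0|\le s_0$. Since $d_1\ge0$, for each $\theta<0$ the set $Y_\theta$ contains the more than $s_0$ neighbors of $1$. Hence $|X_\theta|\ge k-s_0$.

So $d$ is positive on at most $s_0$ vertices of $T_k$ and negative on at most $s_0$ vertices of $S_k$. Any vertex $v$ with the two properties in Lemma~\ref{lem:degree} therefore has $d_v=0$. Thus whp all but $3\eta n$ coordinates are frozen. As $\eta$ was arbitrary, part (b) follows. \qed

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:collapse}}

\subsection{Preliminaries}

\begin{lemma}\label{lem:ends}
Fix $\alpha>1$ and $0<\tau<1-1/\alpha$. If $np\ge\alpha\log n$, then whp the first and last $\lfloor\tau n\rfloor$ coordinates are frozen.
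\end{lemma}

\begin{proof}
Choose an integer $r_0\ge2$ so that $\delta=1/r_0$ satisfies $\alpha(1-\tau-\delta)\ge1+2\delta$. Let $M$ be the set of vertices in $(\tau n,(1-\delta)n]$, and let $B$ be a set of $l\ge2$ vertices above $M$. By \eqref{eq:phi}, for $k\le\tau n$ the probability that one of the first $k$ vertices has no path to $B$ through $M$ is $O(kn^{-2\delta}/l)$.

Whp vertex $n$ has an in-neighbor $j$ above $M$, and then $d_j\le d_n\le0$ on $\cC$. The choice of $j$ involves only pairs above $M$, so we may use $B=\{j,n\}$. Peeling freezes the first $\lfloor n^\delta\rfloor$ coordinates whp, and by symmetry the last $\lfloor n^\delta\rfloor$ as well.

For $r=1,\dotsc,r_0-1$, now take $B$ to be the last $\lfloor n^{r\delta}\rfloor$ vertices. Peeling and symmetry freeze $\lfloor\min(n^{(r+1)\delta},\tau n)\rfloor$ coordinates at each end. Each of these finitely many steps fails with probability $O(n^{-\delta})$.
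\end{proof}

We also record a case of \eqref{eq:phi}. For $l\ge2$ and $v\le n-l$,
\begin{equation}\label{eq:miss}
\Pr[v\text{ reaches none of the last }l\text{ vertices}]\le\frac{q^{n-v}}{1-q^{l-1}} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}[Proof of (a)]
We find the configuration of Lemma~\ref{lem:obstruction}. The hypotheses give $p\to0$, $n^2p\to\infty$, and $q^{2n/3}/p\to\infty$. Put $h=\lfloor\min(n/30,1/p)\rfloor$ and $t=\lfloor2n/3\rfloor$, and define the windows $D_r=(t+(r-1)h,\,t+rh]$ for $r\le9$. Then $h\to\infty$, $hp\le1$, $q^h\ge1/4$, and
\[
\Lambda:=h^2p\,q^{2n/3}\to\infty .
\]
Indeed, $\Lambda$ has order $n^2p$ when $np\le30$, and order $q^{2n/3}/p$ otherwise.

Expose the edges leaving $D_4$. Since $hq^{n/3}=\sqrt{\Lambda/p}\to\infty$, whp $D_4$ contains $\Omega(hq^{n/3})$ sinks. Next expose the edges leaving $D_1$. Independently for each $v\in D_1$, with probability $\Omega(hp\,q^{2n/3})$ the vertex $v$ has exactly one out-neighbor and this is one of those sinks. Since $\Lambda\to\infty$, whp such an edge $vw$ exists; fix one. In each of $D_8$ and $D_9$, the number of vertices with no edge from $D_1\cup D_4$ is binomial with mean $hq^{2h}\ge h/16$, so whp it is at least $h/20$. Call these vertices candidates, and condition on the exposed pairs.

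Each candidate is a source with probability at least $q^{t+9h}=\Omega(q^{2n/3})$, independently. As $hq^{2n/3}\ge\Lambda$, whp there is a source $z\in D_8$. For a candidate $z'\in D_9$, put $u=z'-(w-v)$. Since $2h<w-v<4h$, this vertex lies strictly between $D_4$ and $D_8$. It has an in-neighbor $u'\le t$ with probability $1-q^t=\Omega(hp)$. The events ``$z'$ is a source and $u$ has such an in-neighbor'' depend on disjoint sets of unexposed pairs, and their probabilities sum to $\Omega(\Lambda)$. Whp one of them occurs, and Lemma~\ref{lem:obstruction} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Now $\rho:=e^{-2np/3}/p\to0$, and $np\ge1.45\log n$ for large $n$. By Lemma~\ref{lem:ends}, whp the last $\lfloor0.3n\rfloor$ coordinates are frozen. Put $l=\lceil n/3\rceil$. By \eqref{eq:miss}, the expected number of vertices $v\le l$ that reach none of them is $O(\rho)$. By peeling and symmetry, whp the first and last $l$ coordinates are frozen.

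A vertex $v\le n-l$ is a sink with probability $q^{n-v}$. Subtracting this from \eqref{eq:miss}, the expected number of non-sinks that reach none of the last $l$ vertices is at most
\[
\sum_{v\le n-l}2q^{\,n-v+l-1}\le2q^{2l-1}/p=O(\rho).
\]
So whp every non-sink $i$ has $d_i\le0$ on $\cC$. By symmetry, whp every non-source $j$ has $d_j\ge0$. This gives one inclusion in \eqref{eq:box}. Conversely, the tail of an edge $ij$ is a non-sink and its head is a non-source, so the bounds in \eqref{eq:box} imply $d_i\le0\le d_j$. Exactness now follows from Lemma~\ref{lem:box}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

\begin{proof}[Proof of (a)]
Put $\alpha=2\gamma$, fix a small $\epsilon>0$, and let $l=\lfloor(1-1/\alpha-\epsilon)n\rfloor$. By Lemma~\ref{lem:ends}, whp the first and last $l$ coordinates are frozen, and then so is every vertex on a path between them. By \eqref{eq:miss} and symmetry, the expected number of other vertices is at most $4nq^l=n^{2-\alpha+\alpha\epsilon+o(1)}$. Markov's inequality gives the upper bound on the dimension.

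For the lower bound, the expected number of sources above $(1/\alpha-\epsilon)n$ is $n^{\alpha\epsilon+o(1)}$, and the expected number of sinks below that point is $n^{2-\alpha-\alpha\epsilon+o(1)}$. Each count is a sum of independent indicators, so whp it is at least half its mean. Swapping each such sink with one fixed such source gives linearly independent elements of $\cC$. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $a$ be the first sink and $b$ the last source. If $a<b$, swapping them gives a second feasible permutation. Suppose $a\ge b$ and that \eqref{eq:box} holds, as it does whp. Then $d_i\le0$ for $i<a$ and $d_j\ge0$ for $j>a$. Peeling from both ends freezes all these coordinates, and $\sum_id_i=0$ freezes $a$. This proves the equivalence.

Put $U=q^{n-a}/p$ and $V=q^b/p$, and fix $u,v>0$. The event $\{U>u,\ V>v\}$ says that there is no sink $i$ with $q^{n-i}\le pu$ and no source $j$ with $q^j\le pv$. The excluded events each have probability $O(p)$. Since $q^n/p\to0$, summing two geometric series shows that their probabilities add up to $u+v+o(1)$. Two of them are dependent only when they concern a sink $i$ and a source $j>i$, and then the covariance is $p/q$ times the product of the probabilities. Lemma~\ref{lem:cov} gives $\Pr[U>u,\ V>v]\to e^{-u-v}$. So $(U,V)$ converges in law to a pair of independent exponential variables of mean one.

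Finally, $a\ge b$ if and only if $UV\ge q^n/p^2$, and $q^n/p^2\to\zeta:=e^{-2t}/4$. The limiting probability is the standard integral
\[
\int_0^\infty e^{-u-\zeta/u}\,du=2\sqrt\zeta\,K_1(2\sqrt\zeta)=e^{-t}K_1(e^{-t}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:error}}

\subsection{Preliminaries}

Put $\lambda=np$, $\kappa=q^{n/2}/p$, and $y_i=(n+1)/2-i$. The hypotheses give $p\to0$, $\lambda\to\infty$, $\kappa\to\infty$, and $\kappa=o(n)$. The claimed value of the maximum is $(16+o(1))\kappa/p^2$.

For $\theta\ge0$, let $a(\theta)$ count the sinks with $y_i>\theta$, and let $b(\theta)$ count the sources with $y_i<-\theta$. The variable $a(s/p)$ is a sum of independent indicators. Its mean is at most $2\kappa e^{-s}$ for all $s\ge0$, and is $(1+o(1))\kappa e^{-s}$ for fixed $s$. Dominated convergence gives
\[
\E\int_0^\infty s\,\big|a(s/p)/\kappa-e^{-s}\big|\,ds\to0,
\]
and the same holds for $b$. Consequently
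\begin{equation}\label{eq:int}
\int_0^\infty\theta f(\theta)\,d\theta=(1+o(1))\frac{\kappa}{p^2}\qquad\text{for }f=a,\ \ f=b,\ \text{ and }f=\min(a,b).
\end{equation}

\subsection{A Distant Feasible Permutation}

List the sinks with $y_i>0$ as $i_1<i_2<\dotsb$, and the sources with $y_j<0$ as $j_1>j_2>\dotsb$. Swap $i_r$ with $j_r$ whenever both exist. The resulting permutation is feasible, and by \eqref{eq:int} its squared distance from $\pi_I$ is
\[
2\sum_r\big(y_{i_r}+|y_{j_r}|\big)^2\ge8\sum_r\min\big(y_{i_r},|y_{j_r}|\big)^2=16\int_0^\infty\theta\min(a(\theta),b(\theta))\,d\theta=(16+o(1))\frac\kappa{p^2}.
\]

\subsection{The Bound for All Feasible Points}

Let $x\in\cF$ and $d=x-\pi_I$. No point of $\cPH^n$ is farther from its center than $\pi_I$, so $\|d-y\|_2\le\|y\|_2$. Equivalently,
\begin{equation}\label{eq:ball}
\|d\|_2^2\le\sum_i(4y_id_i-d_i^2).
\end{equation}
Call $U\subseteq[n]$ an \emph{up-set} if no edge leaves it. Write $y(U)=\sum_{i\in U}y_i$, and let $V(\theta)\ge0$ be the maximum of $y(U)-\theta|U|$ over up-sets. Each set $\{i\mid d_i>2\theta\}$ is an up-set, so
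\[
\sum_{i:\,d_i>0}(4y_id_i-d_i^2)=8\int_0^\infty\sum_{i:\,d_i>2\theta}(y_i-\theta)\,d\theta\le8\int_0^\infty V(\theta)\,d\theta .
\]
The negative coordinates satisfy the mirror image of this bound. By \eqref{eq:ball}, it remains to show that $\int_0^\infty V\le(1+o(1))\kappa/p^2$.

Let $Q$ be the sum of $|U|$ over all weakly connected up-sets with $2\le|U|\le n/2$ and $y(U)>0$. If $|U|=s$ and $y(U)>0$, the number of pairs leaving $U$ is $\sum_{i\in U}(n-i)-\binom s2\ge s(n-s)/2$. Counting spanning trees by Cayley's formula gives
\[
\E Q\le\sum_{2\le s\le n/2}s\binom nss^{s-2}p^{s-1}q^{s(n-s)/2}\le\frac1p\sum_{2\le s\le n/2}\big(e\lambda q^{(n-s)/2}\big)^s=O\big(\lambda^3e^{-\lambda/4}\kappa\big).
\]
For the last step, the term $s=2$ is $O(\lambda^2q^n)$, and the terms $s\ge3$ are bounded by a geometric series with ratio $e\lambda q^{n/4}\to0$. Since $n=\lambda/p$, Markov's inequality yields $n^2Q=o(\kappa/p^2)$.

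Let $V_0(\theta)$ be the maximum defining $V(\theta)$, restricted to $|U|\le n/2$. The weak components of an up-set are up-sets, and those of size one are sinks. Since all $y_i<n/2$,
\begin{equation}\label{eq:V0}
V_0(\theta)\le\sum_{\text{sinks }i}(y_i-\theta)_++Q\,(n/2-\theta)_+ .
\end{equation}
Integrating and using \eqref{eq:int}, we get $\int_0^\infty V_0\le\int_0^\infty\theta a(\theta)\,d\theta+n^2Q/8=(1+o(1))\kappa/p^2$.

Now let $U$ be an up-set with $|U|>n/2$. No edge enters its complement, and $y(U)=-y([n]\setminus U)$. Hence $y(U)\le V'$, where $V'$ is the mirror image of $V_0(0)$ and has the same law. By \eqref{eq:V0}, $\E V'=O(\kappa/p)$. We conclude that $V(\theta)\le V_0(\theta)+(V'-\theta n/2)_+$. The last term integrates to $(V')^2/n$, which is $o(\kappa/p^2)$ by Markov's inequality for $V'$, because $\kappa=o(n)$. This proves the bound on $\int_0^\infty V$, and with it the theorem. \qed

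\end{document}
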